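# The Price of Compiling Budgets: Size and Quality of DNNF Encodings for Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

De Haan (2018) showed that several judgment aggregation procedures can be run on a budget constraint by compiling it into a DNNF circuit. For $n$ issues and budget $B$, his circuit has size $O(nB)$. We ask how much smaller it can be if it may omit rational ballots. The circuit must accept only rational ballots, and for every profile it must retain a share $\alpha$ of the optimal gain in score over funding nothing.

For a single budget $B\ge n$ and fixed $0<\alpha<1$, the worst-case size is $\min\{nB,n^g\}$ with $g=\lceil \alpha/(2-2\alpha)\rceil$, up to a polylogarithmic factor in $n$. For many $\alpha$ the factor is constant: retaining 90% takes size $\Theta(\min\{nB,n^5\})$.

For $d$ budgets and loss $\varepsilon=1-\alpha\le 1/2$, the logarithm of the worst-case size is $\Theta((d/\varepsilon)\log(\varepsilon n/d))$, provided that $d\le\sqrt n$ and $n\ge 2d/\varepsilon$. If the size must be polynomial in $n$, of a fixed degree above one that is independent of $d$, the best share lies between $\Omega(1/d)$ and $O((\log d)/d)$. All lower bounds are unconditional.

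## Introduction

Computing collective judgments is hard in general, but it becomes easy when the integrity constraint is written in a suitable language. De Haan (2018) identified circuits in decomposable negation normal form (DNNF) as such a language. The constraint is compiled once, before anybody votes. Afterwards the median, max-card Condorcet and reversal scoring procedures reduce to finding a model of maximum weight. His main application is participatory budgeting, for which he builds a circuit with $O(nB)$ edges.

This bound is unattractive when $B$ is an amount of public money, and with several resources the budgets multiply. A natural response is to compile only some of the rational ballots. Whatever such a circuit returns is still affordable, and one may hope that a small loss in quality buys a large saving in size.

In this paper, we determine how far this idea goes. For a single budget we find the exact exponent for every fixed share $\alpha$ of the optimal gain. Two thirds can be retained in nearly linear size, four fifths in nearly quadratic size, six sevenths in nearly cubic size, and so on. Each of these fractions is a threshold: any larger share costs another factor of about $n$. Moreover, for $n\le B\le n^{g-1}$, where $g$ is this exponent, accepting the loss saves at most a constant factor over De Haan's exact encoding in the worst case.

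With $d$ budgets, the exponent grows linearly in $d$ for every fixed share. To keep it bounded, one has to give up all but an $O((\log d)/d)$ share of the gain. Tables 1 and 2 summarize the results.

**Related Work.** Rey, Endriss, and De Haan (2020) extended the DNNF approach to several resources and to further constraints. De Colnet (2020) proved a lower bound of $2^{\Omega(\sqrt n)}$ for exact DNNF encodings of one budget. For linear descriptions of the knapsack polytope, the exponent has been raised to $\Omega(n/\log n)$ (Göös, Jain, and Watson 2018) and recently to $\Omega(n)$ (arXiv:2612.35578). These constructions use exponentially large costs.

With a fixed loss and a fixed number of budgets, linear programs of polynomial size exist (Bienstock 2008; Pritchard 2010). For algorithms that see the objective in advance, time $n^{\Theta(d/\varepsilon)}$ is optimal up to polylogarithmic factors in the exponent, assuming the Exponential Time Hypothesis (Doron-Arad, Kulik, and Manurangsi 2026).

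Our notion of loss is closest to that of Jukna and Seiwert (2020), who prove lower bounds for approximating $(\max,+)$-circuits on other set systems. De Colnet and Mengel (2020) study approximate compilation with a different measure, the number of misclassified assignments. We know of no earlier matching bounds for lossy encodings of budgets.

We build on several known ideas. Our lower bounds refine the rectangle method of Bova et al. (2016), and use De Colnet's observation that budget-exhausting ballots in one rectangle have equal partial costs. Our upper bounds treat a few expensive issues exactly, as Bienstock and Pritchard do. They also use meet-in-the-middle (Horowitz and Sahni 1974), rounding along a balanced tree (see, e.g., Chan 2018), and rounding a vertex of a linear program (Frieze and Clarke 1984).

**Roadmap.** We first define lossy encodings and state two tools for DNNF circuits. We then treat a single budget, followed by several budgets, and we end with open questions. The appendix states the two published results that our constructions need. Lemmas marked with a star (⋆) are proved in the additional material.

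## Judgment Aggregation with Budgets

Let $\mathcal I$ be a set of issues. We identify a *ballot* with the set $S\subseteq\mathcal I$ of issues that it accepts. For a function $f$ on issues, we write $f(S)=\sum_{x\in S}f(x)$. Logarithms are binary, and $[q]=\{1,\dots,q\}$.

A *budget constraint with $d$ resources* consists of cost functions $c_1,\dots,c_d$ with nonnegative integer values and positive integer budgets $B_1,\dots,B_d$. A ballot $S$ is *rational* if $c_j(S)\le B_j$ for all $j$. Subsets of rational ballots are rational. We discard issues that occur in no rational ballot. For a single resource we write $c$ and $B$, and we take costs to be positive. A *profile* is a nonempty sequence of rational ballots.

### Judgment Aggregation Procedures

Each procedure that we consider derives weights $w:\mathcal I\to\mathbb Z$ from the profile and selects the rational ballots $S$ that maximize $w(S)$.

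- For the *median* procedure MED, $w(x)$ is the number of voters who accept $x$ minus the number who reject it.
- For the *max-card Condorcet* procedure MCC, $w(x)$ is the sign of this difference.
- For the *reversal scoring* procedure REV, $w(x)$ is the sum of $s(R,x)-s(R,\neg x)$ over the ballots $R$ in the profile. Here $s(R,l)$ is the Hamming distance from $R$ to the nearest rational ballot that falsifies $l$.
- For *approval voting*, $w(x)$ is the number of voters who accept $x$.

We call $w(S)$ the *gain* of $S$. It is the improvement in the procedure's objective over the empty ballot. From now on we fix any one of these four procedures.

### Lossy Encodings

A *DNNF circuit* is a circuit of $\wedge$- and $\vee$-gates over literals and constants in which the children of each $\wedge$-gate mention disjoint sets of variables. Its *size* is its number of edges. We allow auxiliary variables, and say that the circuit *accepts* a ballot if the ballot extends to a model.

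**Definition 1.** Let $0<\alpha<1$. An *$\alpha$-encoding* of a budget constraint is a DNNF circuit that accepts only rational ballots and that, for every profile, accepts a ballot whose gain is at least $\alpha$ times the maximum gain of a rational ballot.

Let $D_\alpha(n,B)$ be the worst-case size of a smallest $\alpha$-encoding, over constraints with at most $n$ issues and a single budget of at most $B$. Let $D^d_\alpha(n)$ be the same quantity for at most $n$ issues, at most $d$ resources, and arbitrary budgets.

**Example 1.** Take three issues with costs $5,4,3$ and budget $8$. No rational ballot has more than two issues. So a circuit that accepts exactly the ballots with at most one issue is a $\frac12$-encoding. For $\alpha>\frac12$, an $\alpha$-encoding must accept both affordable pairs.

One could instead ask MED to approximate the total Hamming distance within some factor. That would force the encoding to be exact, because a unanimous profile has optimal distance zero.

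Our upper bounds work for all weights $w$. In their proofs we use that $w$ is nonnegative on every issue of an optimal ballot. Our lower bounds use only the following property.

**Lemma 1.** *For every rational ballot $S$, an $\alpha$-encoding accepts some $S'$ with $|S\cap S'|\ge\alpha|S|$. In particular, $D_\alpha(n,B)\ge n$ and $D_\alpha^d(n)\ge n$ for $n\ge2$.*

*Proof.* For the profile consisting of $S$ alone, all four procedures have $w=1$ on $S$ and $w\le0$ elsewhere. This gives the first claim. For the second, take $n$ issues of cost $1$ and budget $1$. The circuit accepts every singleton and no pair, so every issue occurs in it. ∎

The lower bounds concern compilation, which takes place before the profile is known. They are not hardness results for computing an outcome from a given profile.

## Boolean Circuits in DNNF

### A Tool for Lower Bounds

A *box* consists of a partition $X_1,X_2,X_3$ of $\mathcal I$ into possibly empty parts, and families $\mathcal A_i\subseteq 2^{X_i}$. It *contains* the ballots $S$ with $S\cap X_i\in\mathcal A_i$ for all $i$. The part $X_i$ is *free* if $\mathcal A_i=2^{X_i}$. Using three parts gives the exact exponent, and allowing free parts avoids losing a factor of $n$ for smoothing the circuit.

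**Lemma⋆ 2.** *For every DNNF circuit of size $s$ there are at most $2s+1$ boxes, containing only accepted ballots, with the following property. For every accepted $S$ and every $W\subseteq S$ with $|W|\ge2$, one of these boxes contains $S$, and each of its parts is free or holds at most half of $W$.*

### A Tool for Upper Bounds

Fix a linear order on $\mathcal I$. An *ordered circuit* computes families of ballots from the inputs $\{\emptyset\}$ and $\{\{x\}\}$, for $x\in\mathcal I$. Its gates are unions $\mathcal A\cup\mathcal A'$ and products
$$\mathcal A\otimes\mathcal A'=\{A\cup A' : A\in\mathcal A,\ A'\in\mathcal A'\}.$$
A product is allowed only if all issues occurring in $\mathcal A$ precede all issues occurring in $\mathcal A'$. The next lemma is a form of smoothing by intervals (see Shih et al. 2019).

**Lemma⋆ 3.** *If an ordered circuit with $s$ gates on $n$ issues computes $\mathcal F$, then some DNNF circuit of size $O(s+n\log n)$ accepts exactly $\mathcal F$.*

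## A Single Budget

In this section $\alpha\in(0,1)$ is fixed, and hidden constants may depend on it. We put
$$k=\left\lceil\frac{\alpha}{1-\alpha}\right\rceil,\qquad g=\left\lceil\frac k2\right\rceil=\left\lceil\frac{\alpha}{2-2\alpha}\right\rceil .$$
Thus $\frac{k-1}{k}<\alpha\le\frac{k}{k+1}$. By Lemma 1, an $\alpha$-encoding cannot lose any issue from a rational ballot with at most $k$ issues. We show that these small ballots account for essentially the whole size.

### The Lower Bound

**Proposition 4.** *For $B\ge n$, we have $D_\alpha(n,B)=\Omega(\min\{nB,n^g\})$.*

*Proof.* Lemma 1 covers $g=1$. So let $h=g-1\ge1$, and note that $2h+1\le k$. We may assume that $n$ is large. Put $\kappa=(2h+1)2^h$ and $n'=\lfloor n/\kappa\rfloor$. Let $q$ be the largest integer in $[n']$ with $q^{h-1}\le B/n$, and let $t=\lfloor n'/q\rfloor$. Then
$$n'/2\le qt\le n',\qquad q^{h-1}=\Omega(\min\{B/n,\ n^{h-1}\}).\tag{1}$$

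By Fact A in the appendix, there is a set $A\subseteq\{0,\dots,(2q)^h-1\}$ of size $q$ such that, for each $j\le h$, a multiset of $j$ elements of $A$ is determined by its sum. The issues are the pairs $(a,b)\in A\times[t]$, and $(a,b)$ costs $ta+b$.

For $1\le j\le h$, at most $jt^{j-1}$ sets of $j$ issues have any given cost. Indeed, the second coordinates sum to a number between $j$ and $jt$, which leaves at most $j$ values for the sum of the first coordinates. Each value determines the multiset of first coordinates. Then $j-1$ of the second coordinates determine the last one.

There are $\Omega((qt)^{2h+1})$ sets of $2h+1$ issues, and each costs at most $\kappa tq^h\le B$. Choose the most frequent of these costs as the budget. Call a set of $2h+1$ issues *tight* if it has exactly this cost. There are $\Omega(q^{h+1}t^{2h})$ tight sets, and discarding unaffordable issues affects none of them.

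Take an $\alpha$-encoding of size $s$. By Lemma 1 it accepts a superset of each tight set. Proper supersets exceed the budget, so it accepts the tight set itself. Assign each tight set $S$ to a box by Lemma 2, with $W=S$.

All tight sets in one box have the same cost on each part. Otherwise, one of two such sets would be more expensive on some part, and substituting that part into the other set would give an accepted ballot over budget. For the same reason, a tight set in the box includes every free part entirely.

We now count the tight sets assigned to one box, separately for each of the $O(1)$ choices of the numbers $j_i=|S\cap X_i|$.

- If all $j_i\le h$, then all $j_i\ge1$, since they sum to $2h+1$. There are $O(t^{j_1+j_2+j_3-3})=O(t^{2h-2})$ such sets.
- If some $j_i>h$, then $X_i$ is free, so $S\cap X_i=X_i$. The rest of $S$ has at most $h$ issues and a prescribed cost. There are $O(t^{h-1})=O(t^{2h-2})$ such sets.

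Hence $2s+1=\Omega(q^{h+1}t^2)=\Omega((qt)^2q^{h-1})$, and (1) completes the proof. ∎

### The Upper Bound

To match this bound, we have to handle arbitrarily large ballots at the cost of handling ballots with $k$ issues. We do so by letting the cheap part of a ballot act as one additional issue, chosen from only $O(n)$ possibilities. Order the issues by nonincreasing cost.

**Lemma⋆ 5.** *For fixed $0<\delta\le1$, there is an ordered circuit with $O(n\log^3n)$ gates that computes $O(n)$ families, called bundles. Each bundle has a price, and none of its members costs more than this price. Every nonempty $T\subseteq\mathcal I$ belongs to a bundle of price at most $(1+\delta)c(T)$.*

**Proposition 6.** *Every constraint with $n$ issues and a single budget has an $\alpha$-encoding of size $O(n^g+n\log^3n)$ if $k$ is odd, and of size $O(n^g\log n+n\log^3n)$ if $k$ is even.*

*Proof.* Let $\theta=1/(2k+2)$, and apply Lemma 5 with $\delta=\theta/3^{k-1}$. An *entry* is a bundle or an issue. We regard an issue $x$ as the family $\{\{x\}\}$ with price $c(x)$. List the $N=O(n)$ entries as $e_1,\dots,e_N$ by nonincreasing price, keeping the order of the issues and putting bundles first in case of ties.

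A *selection* is a subsequence of this list in which only the last entry may be a bundle. Its family is the product of its entries. This product is allowed, because a bundle listed after $x$ involves only issues cheaper than $x$. Let $\mathcal F$ be the union of the families of all selections with at most $k$ entries and total price at most $B$. All members of $\mathcal F$ are rational, and $\mathcal F$ contains every rational ballot with at most $k$ issues.

*Ballots with some slack are in $\mathcal F$.* The *tail* of a ballot $S$ is what remains after removing its first $k-1$ issues. Let $\tau(S)$ be the cost of the tail. We claim that
$$c(S)+\theta\tau(S)\le B\quad\Longrightarrow\quad S\in\mathcal F.\tag{2}$$
This is clear if the tail is empty. Otherwise, let $T$ be the tail and $U=S\setminus T$. As long as $U$ is nonempty and its last issue costs at most $2c(T)$, move that issue to $T$. At the end, $c(T)\le3^{k-1}\tau(S)$.

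Choose a bundle that contains $T$ and has price at most $(1+\delta)c(T)\le 2c(T)$. It is listed after all issues of $U$. Together with $U$ it forms a selection with at most $k$ entries. The price of this selection is at most $c(S)+\delta c(T)\le c(S)+\theta\tau(S)$. This proves (2).

*The family $\mathcal F$ retains a share $\alpha$.* Let $S$ be an optimal ballot. We may assume that $|S|>k$. Put $\tau=\tau(S)$. Deleting issues never increases the cost of the tail. So by (2), deleting from $S$ any subset of cost at least $\theta\tau$ leaves a member of $\mathcal F$. We find $k+1$ disjoint subsets of $S$ such that deleting any one of them leaves a member of $\mathcal F$.

- Suppose that the $k$-th issue of $S$ costs at least $\theta\tau$. Take the first $k$ issues as singletons, and the set of all remaining issues. Deleting the last set leaves only $k$ issues.
- Otherwise, every issue in the tail costs less than $\theta\tau$. Greedily take disjoint subsets of the tail with costs in $[\theta\tau,2\theta\tau)$. Since $2\theta(k+1)=1$, we obtain $k+1$ of them.

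One of these subsets has weight at most $w(S)/(k+1)$. Deleting it leaves gain at least $\frac{k}{k+1}w(S)\ge\alpha w(S)$.

*Computing $\mathcal F$ for odd $k$.* For $\beta\ge0$, let $\mathcal F(i,j,\beta)$ be the union of the families of selections from $e_i,\dots,e_N$ with at most $j$ entries and price at most $\beta$. For $i=N+1$ this is $\{\emptyset\}$. For $i\le N$ it is $\mathcal F(i+1,j,\beta)$, together with one more family if $j\ge1$ and $e_i$ has price at most $\beta$. That family is $e_i$ if $e_i$ is a bundle, and $e_i\otimes\mathcal F(i+1,j-1,\beta-c(e_i))$ if $e_i$ is an issue.

Unfold this recursion from $\mathcal F=\mathcal F(1,k,B)$, and fix $i$ and $j$. At most $N^{k-j}$ values of $\beta$ occur, because $B-\beta$ is the cost of $k-j$ issues. Also, at most $(N+1)^j$ distinct families occur, because the family changes only when $\beta$ reaches the price of a selection with at most $j$ entries. We compute each distinct family for $(i,j)$ once. As $\min\{j,k-j\}\le g-1$, this takes $O(N^g)$ gates in total.

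*Computing $\mathcal F$ for even $k=2g$.* The previous construction handles selections with at most $2g-1$ entries. For the others, build a balanced binary tree over the list of entries. The $g$-th and $(g+1)$-th entries of a selection are separated at a unique node $J$, with halves $J_1$ and $J_2$.

For each $J$, sort by price the $O(|J|N^{g-1})$ selections of $g$ entries that start in $J_2$. Compute the unions of all initial segments of this sorted list. There are also $O(|J|N^{g-1})$ selections of $g$ issues that end in $J_1$. Multiply each of them by the union of the longest initial segment that it can afford, if there is one. Taking the union of all these products, over all $J$, uses $O(N^g\log N)$ gates.

In both cases, we add the gates for the bundles and apply Lemma 3. ∎

De Haan's exact encoding has at most $(n+1)(B+1)$ decision nodes, so $D_\alpha(n,B)=O(nB)$. Together with Propositions 4 and 6, this gives our first main result.

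**Theorem 7.** *Fix $0<\alpha<1$, and let $B\ge n$. Then $D_\alpha(n,B)$ equals $\min\{nB,n^g\}$ up to a factor $O(\log^3n)$. If $k$ is odd and at least $3$, or if $B\le n^{g-1}$, then*
$$D_\alpha(n,B)=\Theta(\min\{nB,n^g\}).$$

In particular, for every integer $g\ge2$, a loss of $\varepsilon=1/(2g)$ takes size $\Theta(\min\{nB,n^{1/(2\varepsilon)}\})$. Table 1 lists the thresholds.

| share $\alpha$ | worst-case size |
|---|---|
| $0<\alpha\le 2/3$ | $n$ |
| $2/3<\alpha\le4/5$ | $n^2$ |
| $4/5<\alpha\le6/7$ | $\min\{nB,n^3\}$ |
| $\frac{2g-2}{2g-1}<\alpha\le\frac{2g}{2g+1}$ | $\min\{nB,n^g\}$ |

*Table 1: The size of $\alpha$-encodings for a single budget $B\ge n$, up to polylogarithmic factors in $n$ (Theorem 7).*

## Several Budgets

Proposition 4 uses ballots that are too small to lose an issue. To obtain exponents that grow with $d$, we need larger ballots, and then the circuit may choose which issues to drop. The next lemma describes what survives every such choice.

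Suppose that the issues are partitioned into $K$ *slots*. Let $(S_y)_{y\in Y}$ be rational ballots that each contain exactly one issue from every slot. For a set $U$ of slots, let $S_y[U]$ be the part of $S_y$ in these slots.

**Lemma 8.** *Suppose that $\alpha K\ge2$ and that there is an $\alpha$-encoding of size $s$. Then $Y$ can be partitioned into at most $(2s+1)4^K$ classes as follows. For each class there are disjoint sets $U_1,U_2$ of slots, with $|U_1\cup U_2|\ge\alpha K$ and $|U_1|,|U_2|\ge\alpha K/3$, such that $S_y[U_1]\cup S_z[U_2]$ is rational for all $y,z$ in the class.*

*Proof.* For each $y$, Lemma 1 gives an accepted ballot $S'_y$ such that $W_y=S_y\cap S'_y$ has at least $\alpha K$ issues. Choose a box for $S_y'$ and $W_y$ by Lemma 2. For each slot, record whether its issue in $S_y$ is missing from $W_y$, and if not, which part holds it. The class of $y$ is given by the box and this record.

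Fix a class, and let $V$ be the set of slots whose issues are not missing. We choose $U_1\subseteq V$ and put $U_2=V\setminus U_1$.

If every part is recorded for at most half of $V$, let $U_1$ consist of the slots of a most frequently recorded part $X_i$. Then $S_y[U_1]\cup S_z[U_2]$ is a subset of the accepted ballot $(S'_y\cap X_i)\cup(S'_z\setminus X_i)$.

Otherwise, a free part $X_i$ is recorded for more than half of $V$. Let $U_1$ consist of $\lfloor|V|/2\rfloor$ of its slots. Then $S_y[U_1]\cup S_z[U_2]$ is a subset of the accepted ballot $X_i\cup S'_z$.

In both cases $|U_1|,|U_2|\ge|V|/3$. ∎

### Small Losses

In the next theorem the hidden constants are absolute, so $d$ and $\varepsilon$ may depend on $n$.

**Theorem 9.** *Let $0<\varepsilon\le1/2$, let $m=d/\varepsilon$, and let $n\ge2m$. Then*
$$\log D^d_{1-\varepsilon}(n)=\Omega\big(m\log(n/m)\big).$$
*If moreover $d\le\sqrt n$, then $\log D^d_{1-\varepsilon}(n)=\Theta(m\log(n/m))$.*

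*Proof.* We begin with the lower bound. Let $\Delta$ and $K_0$ be the constants of Fact B in the appendix, and let $K$ be the largest even integer that is at most $256^{-\Delta}m$. If $K<K_0$, then $m=O(1)$ and Lemma 1 suffices. Otherwise $K=\Omega(m)$. Take the graph of Fact B on $K$ vertices, with edge set $E$, and orient its edges arbitrarily. Put
$$q=\big\lfloor(n/K)^{1/\Delta}\big\rfloor\ge256,\qquad t=\max\{1,\lfloor1/(2\Delta\varepsilon)\rfloor\}.$$
We have $|E|=\Delta K/2\le m/(4\Delta)\le dt$. So we can divide $E$ into at most $d$ groups of at most $t$ edges. Each group becomes one resource.

The slots are the vertices. The issues in slot $v$ are the labelings of the edges at $v$ with numbers in $\{0,\dots,q-1\}$. This gives $Kq^\Delta\le n$ issues.

A resource with edges $f_0,\dots,f_{r-1}$ has budget $q^r-1$. The cost of an issue in slot $v$ has one term for each $f_i$ incident with $v$. If the issue gives $f_i$ the label $a$, this term is $aq^i$ when $f_i$ leaves $v$, and $(q-1-a)q^i$ when $f_i$ enters $v$. Each labeling $y$ of all of $E$ selects one issue per slot. The resulting ballot $S_y$ exhausts every budget exactly.

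Apply Lemma 8 to a $(1-\varepsilon)$-encoding of size $s$, and fix a class. Call a resource *intact* if all endpoints of its edges lie in $U_1\cup U_2$. For an intact resource $j$ and every $y$,
$$c_j(S_y[U_1])+c_j(S_y[U_2])=B_j.$$
For $y,z$ in the class, rationality of $S_y[U_1]\cup S_z[U_2]$ therefore gives $c_j(S_y[U_1])\le c_j(S_z[U_1])$. By symmetry, equality holds.

Write this common cost in base $q$. Digit $i$ is $0$ if $f_i$ has no endpoint in $U_1$, and $q-1$ if it has two. If $f_i$ has exactly one endpoint in $U_1$, the digit determines its label. So all labelings in the class agree on those edges between $U_1$ and $U_2$ that belong to intact resources.

There are at least $K/2$ such edges. Indeed, $|U_1|,|U_2|\ge K/6$, so at least $K$ edges join the two sets. If $t=1$, all of them belong to intact resources. If $t>1$, note that at most $\varepsilon K$ slots lie outside $U_1\cup U_2$. The resources that are not intact thus hold at most $\varepsilon K\Delta t\le K/2$ edges.

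Each class therefore contains at most a fraction $q^{-K/2}$ of all labelings. Hence
$$2s+1\ge q^{K/2}4^{-K}\ge q^{K/4}.$$
Since $K=\Omega(m)$ and $\log q=\Omega(\log(n/m))$, the lower bound follows.

For the upper bound, let $\ell=\lceil1/\varepsilon\rceil$. Consider a rational ballot $U$ with $|U|\le d\ell$, and put $B'_j=B_j-c_j(U)$. Round all costs in resource $j$ up to multiples of $B'_j/n^2$. If $B'_j=0$, instead forbid further issues with positive cost in that resource. Accept $U\cup T$, for $T\subseteq\mathcal I\setminus U$, if the rounded costs of $T$ fit within all $B'_j$. A decision diagram that reads the issues in order and keeps $d$ counters does this with $O(n(n^2+1)^d)$ edges. Our encoding is the disjunction of these diagrams over all $U$. It accepts only rational ballots.

Let $S$ be optimal. If $|S|\le d\ell$, then $S$ is accepted. Otherwise, for $j=1,\dots,d$ in turn, let $G_j$ consist of $\ell$ issues of $S\setminus(G_1\cup\dots\cup G_{j-1})$ with the largest costs in resource $j$. Let $T$ be the rest of $S$. Delete an issue of least weight from each $G_j$, and let $U$ be what remains of these groups. Then $w(U\cup T)\ge(1-\varepsilon)w(S)$.

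The slack $\sigma_j=B'_j-c_j(T)$ is at least the $j$-th cost of the issue deleted from $G_j$. It is thus at least $c_j(x)$ for every $x\in T$, and so $B'_j\le(|T|+1)\sigma_j\le n\sigma_j$. Rounding adds at most $B'_j/n\le\sigma_j$ to the cost of $T$. Therefore $U\cup T$ is accepted.

As $d\ell\le2m\le n$, there are at most $(en/(2m))^{2m}$ choices of $U$. The logarithm of the size is thus $O(m\log(n/m)+d\log n)$. Finally, if $d\le\sqrt n$, then
$$d\log n\le2d\log(n/d)=2d\log(n/m)+2d\log(1/\varepsilon)\le4m\log(n/m).\qquad∎$$

### Large Losses

One might hope to remove the dependence on $d$ by settling for a modest share, such as $1/\sqrt d$. This is not possible.

**Theorem 10.** *There are absolute constants $\gamma_1,\gamma_2>0$ such that, for every fixed $d$, every fixed $0<\alpha\le1/2$, and all sufficiently large $n$,*
$$n^{\gamma_1(1+\alpha d/\log(1/\alpha))}\ \le\ D^d_\alpha(n)\ \le\ n^{\gamma_2(1+\alpha d)}.$$
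*For $\alpha\le1/4$ we have, more precisely, $D^d_\alpha(n)=O_d(n^{\lceil4\alpha d\rceil}+n\log^{4d}n)$.*

*Proof.* For the lower bound, put $r=5\lceil\log(9/\alpha)\rceil$ and $K=\lfloor d/r\rfloor$. By Lemma 1, it suffices to prove the bound $\Omega_{d,\alpha}(n^{\alpha K/30})$ when $\alpha K\ge30$. Let $u=\lceil\alpha K/3\rceil$ and $L=ur/5$.

We give each slot $v\in[K]$ a set $N_v\subseteq[L]$ of at most $r$ *positions*, such that any $u$ slots together cover more than $3L/4$ positions. This is the usual random construction of a disperser (Sipser 1988). If every slot draws $r$ positions independently and uniformly, the probability of failure is at most
$$\binom Ku2^L(3/4)^{ur}\le(9/\alpha)^u\,2^{ur/5}(3/4)^{ur}\le\big(2^{2/5}\cdot\tfrac34\big)^{ur}<1.$$

Let $q=\lfloor(n/K)^{1/r}\rfloor$. The issues in slot $v$ are the labelings $N_v\to[q]$, so there are at most $n$ issues. For each slot $v$ and each position $i\in N_v$, introduce a resource with budget $K^{q+1}$ and the following costs.

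- An issue in slot $v$ that gives $i$ the label $a$ costs $K^{q+1}-(K-1)K^a$.
- An issue in another slot that gives $i$ the label $b$ costs $K^b$.
- All other issues cost $0$.

There are at most $Kr\le d$ resources. Every labeling $y:[L]\to[q]$ selects one issue per slot, and the resulting ballot $S_y$ is rational.

Conversely, suppose that a rational ballot contains issues from distinct slots $v$ and $v'$ that give position $i$ the labels $a$ and $b$. The resource for $(v,i)$ forces $b\le a$, and the resource for $(v',i)$ forces $a\le b$. So the labels agree.

Apply Lemma 8 to an $\alpha$-encoding of size $s$, and fix a class. Both $U_1$ and $U_2$ have at least $u$ slots, so more than $L/2$ positions are covered by both. Any $y,z$ in the class agree on these positions, because $S_y[U_1]\cup S_z[U_2]$ is rational. Hence $(2s+1)4^K\ge q^{L/2}$. This gives $s=\Omega_{d,\alpha}(n^{u/10})$, and $u/10\ge\alpha K/30$.

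For the upper bound with $\alpha>1/4$, use Theorem 9 with $\varepsilon=1/2$. Now let $\alpha\le1/4$, and rescale all budgets to $1$. We take the union of two families of rational ballots.

The first family consists of all rational ballots with at most $\lceil4\alpha d\rceil$ issues. Listing them takes $O_d(n^{\lceil4\alpha d\rceil})$ gates of an ordered circuit.

The second family includes every ballot $T$ that uses at most half of each budget. Take a balanced binary tree of height $H=\lceil\log n\rceil$ over the issues. Let $\lambda=(4/3)^{1/(H+1)}$, and consider the grid of numbers $\lambda^i/(4n)$ for integers $i\ge0$. In each resource, we estimate the cost of $T$ from the leaves upwards. At a leaf, add $1/(4n)$ to the cost that $T$ incurs there and round up to the grid. At an inner node, add the two estimates of the children and round up.

The estimate at the root lies between $c_j(T)$ and $\frac43(c_j(T)+\frac14)$. The second family consists of the ballots whose $d$ root estimates are all at most $1$. Only $O(\log^2n)$ grid points are at most $1$. So an ordered circuit with one family for each node and each attainable vector of such estimates has $O_d(n\log^{4d}n)$ gates. Lemma 3 gives the claimed size.

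It remains to check the gain. Let $S$ be optimal. Maximize $\sum_{x\in S}w(x)z_x$ over $z\in[0,1]^S$, subject to $\sum_xc_j(x)z_x\le1/2$ for all $j$. The optimum is at least $w(S)/2$, and it is attained at a vertex with at most $d$ fractional coordinates. Let $T$ be the set of coordinates equal to $1$, and let $Q$ be the set of fractional ones. Then $w(T)+w(Q)\ge w(S)/2$.

If $w(T)\ge w(S)/4$, then $T$ is a suitable member of the second family. Otherwise $w(Q)\ge w(S)/4$. The $\min\{|Q|,\lceil4\alpha d\rceil\}$ heaviest issues of $Q$ then form a member of the first family with gain at least $4\alpha w(Q)\ge\alpha w(S)$. ∎

**Corollary 11.** *Fix $b>1$, and let $d\ge2$. Encodings of size $O_d(n^b)$ can retain a share $1/(4d)$ for all constraints with $d$ resources. Any share that they can retain for all such constraints is $O(b(\log d)/d)$.*

*Proof.* The first claim is the last bound of Theorem 10 with $\alpha=1/(4d)$. For the second, suppose that a share $\alpha$ can be retained. At the cost of a factor $2$ we may assume that $\alpha\le1/2$, and we may also assume that $\alpha\ge1/d$. Theorem 10 then gives $b\ge\gamma_1\alpha d/\log d$. ∎

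Table 2 collects the bounds of this section for fixed $d$ and $\alpha$.

| share | lower bound | upper bound | |
|---|---|---|---|
| $\alpha=1-\varepsilon\ge1/2$ | $n^{\Omega(d/\varepsilon)}$ | $n^{O(d/\varepsilon)}$ | Theorem 9 |
| $\alpha\le1/2$ | $n^{\Omega(1+\alpha d/\log(1/\alpha))}$ | $n^{O(1+\alpha d)}$ | Theorem 10 |

*Table 2: The worst-case size of $\alpha$-encodings for $d$ budgets, for sufficiently large $n$.*

## Directions for Future Research

Theorem 10 leaves a factor $\log(1/\alpha)$ between the two exponents. Closing this gap would locate the best share in Corollary 11 between $1/d$ and $(\log d)/d$. It would also be interesting to find the exact exponent for two budgets.

Theorem 7 assumes that $B\ge n$, and its hard instances have distinct costs. It does not settle smaller budgets or unit costs. Finally, one can ask for the corresponding trade-off when budgets are combined with quotas or with dependencies between projects.

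## Conclusion

We measured how much the DNNF encoding of budget constraints can shrink when a bounded share of the gain may be lost. For a single budget $B\ge n$, each fixed share $\alpha$ has an exact exponent $g$, and De Haan's exact encoding remains optimal in the worst case, up to a constant factor, until $B$ exceeds $n^{g-1}$. For several budgets and any fixed share, the exponent grows linearly with the number of resources.

## Appendix: Preliminaries

Bose and Chowla (1962) proved that for every prime $p$ and every $h\ge2$ there are $p$ nonnegative integers below $p^h$ such that distinct multisets of $h$ of them have distinct sums. We use the following consequence.

**Fact A.** *For all $q,h\ge1$ there is a set $A\subseteq\{0,\dots,(2q)^h-1\}$ of size $q$ such that, for each $j\le h$, distinct multisets of $j$ elements of $A$ have distinct sums.*

The case $h=1$ is trivial. Otherwise, choose a prime between $q$ and $2q$ and keep $q$ of the integers. For $j<h$, pad both multisets with copies of a fixed element.

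Friedman (2008) proved that for fixed $\Delta\ge3$ and $\eta>0$, with probability tending to $1$, all eigenvalues of a random $\Delta$-regular graph on $K$ vertices other than the largest have absolute value at most $\mu=2\sqrt{\Delta-1}+\eta$. By the expander mixing lemma (see Hoory, Linial, and Wigderson 2006), disjoint vertex sets $U_1,U_2$ are then joined by at least $\Delta|U_1||U_2|/K-\mu\sqrt{|U_1||U_2|}$ edges. Taking $\Delta=400$ and $\mu=41$ gives the following.

**Fact B.** *There are constants $\Delta$ and $K_0\ge8$ such that, for every even $K\ge K_0$, some $\Delta$-regular graph on $K$ vertices has at least $K$ edges between any two disjoint sets of at least $K/6$ vertices.*

## Additional Material: Lemmas and Proofs

*Proof of Lemma 2.* A *certificate* is a tree obtained by unfolding the circuit from its root, keeping one child of each $\vee$-gate and all children of each $\wedge$-gate. An assignment is a model if and only if it satisfies all leaves of some certificate. By decomposability, a certificate mentions each variable at most once. So replacing all literals over auxiliary variables by $\top$ does not change the accepted ballots. We do this and make all gates binary, which leaves at most $s$ gates.

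Write $\mathrm{Var}(v)$ for the set of variables mentioned below a node $v$. We introduce *free leaves* $\top_X$, which are always true but count as mentioning the variables in $X$. Replace each child $v'$ of an $\vee$-gate $v$ by $v'\wedge\top_{\mathrm{Var}(v)\setminus\mathrm{Var}(v')}$. Replace the root $v$ by $v\wedge\top_{\mathcal I\setminus\mathrm{Var}(v)}$. The new circuit is decomposable, accepts the same ballots, and has at most $2s+1$ $\wedge$-gates. Every child of an $\vee$-gate is now an $\wedge$-gate with the same variables.

Each $\wedge$-gate $v$ with children $v_1,v_2$ and $\mathrm{Var}(v)\ne\emptyset$ defines a box. For $i=1,2$, let $X_i=\mathrm{Var}(v_i)$, and let $\mathcal A_i$ consist of the subsets of $X_i$ that satisfy $v_i$. Let $X_3=\mathcal I\setminus\mathrm{Var}(v)$. By decomposability, a certificate passes through $v$ at most once, and if it does, its leaves outside the subtree of $v$ mention only variables in $X_3$. Let $\mathcal A_3$ consist of the subsets of $X_3$ that satisfy all these outside leaves for some certificate through $v$. Every ballot in the box is accepted, since we can exchange the subtree of $v$ for one that the ballot satisfies.

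Given $S$ and $W$, take a certificate satisfied by $S$. Let $v$ be a lowest $\wedge$-gate in it whose variables include more than half of $W$. Such a gate exists, because the root mentions all of $W$. The box of $v$ contains $S$, and $X_3$ holds less than half of $W$.

Suppose that a child $v_i$ holds more than half of $W$. It is not an $\wedge$-gate, by the choice of $v$. It is not an $\vee$-gate, since its child in the certificate would be a lower $\wedge$-gate with the same variables. So it is a leaf that mentions at least two variables. It is therefore a free leaf, and $X_i$ is free. ∎

*Proof of Lemma 3.* For an interval $J$ of issues, let $Z_J=\bigwedge_{x\in J}\neg x$. Take a balanced binary tree over the ordered issues, and compute $Z_J$ for every prefix and every suffix of every node. This takes $O(n\log n)$ edges. Every interval with at least two issues is a suffix of some node followed by a prefix of its sibling. So any further $Z_J$ costs $O(1)$ edges.

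The *span* of a family is the smallest interval that contains all issues occurring in it. For each input and each gate of the ordered circuit, we build a DNNF node that uses only variables in the span and whose models over the span form the computed family. The inputs become $\top$ and $x$.

For a union, conjoin each of the two nodes with at most two circuits $Z_J$ to extend it to the common span, and take the disjunction. For a product, the two spans are disjoint, and we conjoin the two nodes with $Z_J$ for the gap $J$ between them. Finally, extend the output to $\mathcal I$ in the same way. All conjunctions are decomposable, and each gate costs $O(1)$ edges. ∎

*Proof of Lemma 5.* For nonempty $J\subseteq\mathcal I$, let $P_i$ be the total cost of the $i$ cheapest issues of $J$, with $P_0=0$. For a positive integer $M$, define the grid
$$G_M(J)=\{aP_i/M : a\in\{0,\dots,M\},\ 1\le i\le|J|\}.$$
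We first show that
$$\text{for every }T\subseteq J,\text{ the grid has a point in }\big[c(T),\,(1+2/M)c(T)\big].\tag{3}$$
For $T=\emptyset$, take $0$. Otherwise, let $i$ be least with $P_i\ge c(T)$. Then $c(T)>P_{i-1}$, so $T$ contains an issue other than the $i-1$ cheapest. Hence also $c(T)\ge P_i-P_{i-1}$, and adding the two inequalities gives $P_i\le2c(T)$. Rounding $c(T)$ up to a multiple of $P_i/M$ proves (3).

Take a balanced binary tree of height $H=\lceil\log n\rceil$ over the ordered issues, where we may assume that $n\ge2$. Put $M_0=\lceil6/\delta\rceil$, $M=4HM_0$ and $\lambda=1+2/M$. For each node $J$ of height $j$ and each $\rho\in G_M(J)$, we compute a family $\mathcal A(J,\rho)$ of subsets of $J$. It contains all subsets of cost at most $\rho$, and only subsets of cost at most $\lambda^{2j}\rho$. For leaves this is immediate.

If $J$ has children $J_1$ and $J_2$, let
$$\mathcal A(J,\rho)=\bigcup_{a=0}^{M}\mathcal A(J_1,\rho_{1,a})\otimes\mathcal A(J_2,\rho_{2,a}).$$
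Here $\rho_{1,a}$ is the largest point of $G_M(J_1)$ that is at most $\lambda a\rho/M$, and $\rho_{2,a}$ is the largest point of $G_M(J_2)$ that is at most $\lambda(M+1-a)\rho/M$. Since $\rho_{1,a}+\rho_{2,a}\le\lambda^2\rho$, the upper bound on costs follows by induction.

Conversely, let $T\subseteq J$ cost at most $\rho$. Take the least $a\ge0$ with $c(T\cap J_1)\le a\rho/M$. Then $c(T\cap J_2)\le(M+1-a)\rho/M$. By (3), we have $c(T\cap J_i)\le\rho_{i,a}$ for $i=1,2$, and so $T\in\mathcal A(J,\rho)$.

A node $J$ needs $O(|J|M^2)$ gates, which gives $O(n\log^3n)$ gates in total.

The bundles are the $O(n)$ families $\mathcal A(\mathcal I,\rho)$ with $\rho$ in the coarser grid $G_{M_0}(\mathcal I)\subseteq G_M(\mathcal I)$. The price of such a bundle is $(1+2/M_0)\rho$. No member costs more, because $\lambda^{2H}\le e^{1/M_0}\le1+2/M_0$. By (3), applied with $M_0$, every $T$ belongs to a bundle of price at most $(1+2/M_0)^2c(T)\le(1+\delta)c(T)$. ∎
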